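# METRIC ENTROPY AND SMALL BALL PROBABILITY FOR TOTALLY POSITIVE KERNELS VIA GRAM DETERMINANTS

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject classification: 60G15 (41A46, 15B48, 62G08)

Keywords: metric entropy, small ball probability, total positivity, k-monotone function, minimax risk

**Abstract**

Consider a centered separable Gaussian process on a subset of the line, with a bounded totally positive covariance. Let $V_k^2$ be the supremum of the $k\times k$ principal minors of the covariance, and let $\sigma_k=V_k/V_{k-1}$. Up to an absolute factor in the radius, the supremum norm of the process is shown to have the distribution function of $\sup_k\sigma_k|\xi_k|$, where the $\xi_k$ are independent standard normal variables. In the same sense, the $L^2$ covering numbers of the sub-probability mixtures of an $L^2$-bounded totally positive kernel are those of an orthogonal simplex with edges $\sigma_k$. The minimax risk of Gaussian regression over such a class is determined up to an absolute constant.

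## 1 Introduction

Many shape constraints on a function of one variable say that the function is a mixture $\int K(t,\cdot)\,d\mu(t)$. Monotone functions are mixtures of steps, k-monotone functions are mixtures of truncated powers, and completely monotone functions are mixtures of exponentials. The accuracy with which such a function can be estimated is governed by the metric entropy of the class of mixtures. One would therefore like to read the entropy directly from the kernel.

For a set $S$ in a Hilbert space, let $N(\varepsilon,S)$ be the least number of closed balls of radius $\varepsilon$ that cover $S$. The metric entropy of $S$ is $\log N(\varepsilon,S)$. For the kernel $(1-x/t)_+^m$, which generates the distribution functions on $[0,1]$ with an $m$-monotone density, Gao (2008) proved that the $L^2$ entropy has order $\varepsilon^{-1/(m+1)}$. He used entropy duality (Artstein et al. (2004)) and the theorem of Kuelbs and Li (1993) and Li and Linde (1999) to reach a small ball problem, which Chen and Li (2003) had solved.

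For a new kernel, this method leads to a new small ball problem, and these problems have been treated one family at a time. See Gao, Li and Wellner (2010) and Aurzada et al. (2013) for Laplace transforms, and Aurzada et al. (2009) for smooth stationary processes. Weighted Brownian motion and its integrals were studied by Creutzig and Linde (2001) and Lifshits and Linde (2002, 2005), under summability conditions on the weight.

In this paper we solve both problems for all totally positive kernels, up to an absolute factor in the radius. A kernel $K$ on a product of two subsets of $\mathbb R$ is *totally positive* if $\det(K(s_i,t_j))_{i,j\le k}\ge0$ whenever $s_1<\dots<s_k$ and $t_1<\dots<t_k$. Let $T\subset\mathbb R$, and let $H$ be a real separable Hilbert space with norm $|\cdot|$. We call $(x_t)_{t\in T}\subset H$ a *totally positive family* if it is bounded and its Gram kernel $\Gamma(s,t)=\langle x_s,x_t\rangle$ is totally positive.

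If $K$ is totally positive and $\nu$ is a measure for which $x_t=K(t,\cdot)$ is bounded in $L^2(\nu)$, then $(x_t)$ is such a family, by the Cauchy–Binet formula. Truncated powers of integer order, one-parameter exponential families and Pólya frequency functions all give totally positive kernels. The property is preserved by composition, by restriction, and by non-negative weights in either variable (Karlin (1968)). In particular, it holds for Brownian motion integrated any number of times from either end of an interval.

Let $\mathcal M$ be the closed convex hull of $\{0\}\cup\{x_t\}$, that is, the closure of the set of mixtures of total mass at most 1. Let $\mathcal K$ be the closed absolutely convex hull of $\{x_t\}$. Let $X$ be a separable centered Gaussian process with covariance $\Gamma$. Write $\Gamma_J=(\Gamma(s,t))_{s,t\in J}$, and put

$$V_0=1,\qquad V_k=\sup_{J\subset T,\ \#J=k}(\det\Gamma_J)^{1/2},\qquad \sigma_k=\frac{V_k}{V_{k-1}}.$$

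Here $V_k=0$ if $\#T<k$, and $\sigma_k=0$ if $V_k=0$.

**Lemma 1.1.** *For a totally positive family, $\sigma_1\ge\sigma_2\ge\cdots$.*

*Proof.* We use the following inequality of Fallat, Gekhtman and Johnson (2003) and Skandera (2004); it also follows from Theorem 4.4 in Skandera and Soskin (2022). If all minors of a square matrix $A$ are non-negative, then the product $\det A_I\det A_{I^c}$ of complementary principal minors is largest when $I$ is the set of odd indices.

Take subsets of $T$ of sizes $k-1$ and $k+1$, and list their points with multiplicity as $t_1\le\dots\le t_{2k}$. Applied to $(\Gamma(t_i,t_j))$, the inequality bounds the product of the two Gram determinants by $V_k^4$. Hence $V_{k-1}V_{k+1}\le V_k^2$. □

Let $\xi_1,\xi_2,\dots$ be independent $N(0,1)$ variables, and define

$$h(\varepsilon)=\inf_{\lambda>0}\Big\{\frac{\lambda^2}{\varepsilon^2}-\sum_{k:\,\sigma_k>\varepsilon}\log\mathbb P(\sigma_k|\xi_k|\le\lambda)\Big\}.$$

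We can now state the main theorem.

**Theorem 1.2.** There is an absolute constant $C$ such that, for every totally positive family and every $\varepsilon>0$,

$$\mathbb P\Big(\sup_k\sigma_k|\xi_k|\le\varepsilon/C\Big)\le\mathbb P\Big(\sup_{t\in T}|X(t)|\le\varepsilon\Big)\le\mathbb P\Big(\sup_k\sigma_k|\xi_k|\le C\varepsilon\Big),\tag{1}$$

and

$$h(C\varepsilon)\le\log N(\varepsilon,\mathcal M)\le\log N(\varepsilon,\mathcal K)\le h(\varepsilon/C).\tag{2}$$

Orthogonal vectors of lengths $\sigma_1,\sigma_2,\dots$ form a totally positive family with the same numbers $\sigma_k$. So (2) says that $\mathcal M$ has the covering numbers of the simplex spanned by 0 and these vectors, up to an absolute factor in the radius. No continuity of the kernel and no decay or regularity of $\sigma_k$ is assumed.

No constant multiplies the logarithms in Theorem 1.2. The theorem therefore controls ratios of covering numbers, and these ratios determine statistical risk. Suppose that $\dim H=d<\infty$ and that we observe $Y=f+\tau\xi$, where $f\in\mathcal M$ and $\xi$ is a standard Gaussian vector. Regression at $d$ distinct design points with $N(0,1)$ errors is the case where $\nu$ is the empirical measure of the design and $\tau=d^{-1/2}$. Put

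$$r(\tau)=\inf_{\varepsilon,\lambda>0}\Big\{\varepsilon^2+\tau\lambda+\tau^2\sum_{k:\,\sigma_k>\varepsilon}e^{-\lambda^2/\sigma_k^2}\Big\}.$$

**Theorem 1.3.** There are absolute constants $c,C>0$ such that, for every totally positive family in a space of finite dimension $d$ and every $\tau>0$,

$$c\,r(\tau)\le\inf_{\hat f}\sup_{f\in\mathcal M}\mathbb E|\hat f-f|^2\le C\,r(\tau).$$

The maximum likelihood estimator over $\mathcal M$ has risk at most $C\big(r(\tau)+\tau^2\log(d+1)\big)$.

Determinants and conditional variances have long been used to bound small ball probabilities from above (see Li and Shao (2001)). They also bound the entropy of convex hulls from below (see, e.g., Li and Siegel (2024), Lemma 2.1). Our contribution is that, under total positivity, they give the full answer in both directions. For general Gaussian processes they do not, as we note in Section 4; small ball probabilities in that generality are studied by Mourtada (2026). Total positivity is a classical tool for $n$-widths (Pinkus (1985)), but we know of no earlier two-sided entropy or small ball estimate that covers the whole totally positive class.

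Several standard devices enter the proof. These are Crofton's formula, volume estimates through Šidák's inequality (Gluskin (1989)), the embedding of a set in the convex hull of its chaining increments (Ball and Pajor (1990)), and Maurey's random approximation (see Carl (1985)).

## 2 A Decomposition

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We write $B_H$ for the unit ball and $\operatorname{aco}$ for the absolutely convex hull, with $\operatorname{aco}\emptyset=\{0\}$. Until the last step of Section 3, the set $T$ is finite. We may then take $H$ finite dimensional and $X(t)=\langle\xi,x_t\rangle$.

We use *Weyl's inequality* in the following form (see Marshall and Olkin (1979)). Let $(a_i)$ and $(b_i)$ be non-increasing positive sequences with $a_1\cdots a_k\le b_1\cdots b_k$ for all $k$. If $F(e^x)$ is convex and non-decreasing on an interval containing their logarithms, then $\sum F(a_i)\le\sum F(b_i)$.

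Put

$$\psi(u)=-\log\mathbb P(u|\xi_1|\le1),\qquad g(u)=e^{-1/u^2},\qquad g(0)=0.$$

The function $\psi(e^x)$ is convex, because $\log|\xi_1|$ has a log-concave density. Differentiating twice shows that $g(e^x)$ is convex for $x\le0$.

**Lemma 2.1.** *For all $u>0$,*

$$\psi(u/2)\le\log_+u+g(u).\tag{3}$$

*For each $A\ge1$ there is $A'\ge1$ such that, for all $u>0$,*

$$\log_+u+A\,g(u)\le\log_+u+A\sqrt{g(u)}\le\psi(A'u).\tag{4}$$

*Proof.* If $u\le1$, then $\mathbb P(|\xi_1|>2/u)\le g(u)^2$, so $\psi(u/2)\le2g(u)^2\le g(u)$. If $u\ge1$, concavity of $x\mapsto\mathbb P(|\xi_1|\le x)$ gives $\psi(u/2)\le\log u+\psi(1/2)\le\log u+g(1)$. This proves (3).

As $u\to0$, we have $\psi(2u)/\sqrt{g(u)}\to\infty$. So there is $u_0=u_0(A)\le1$ such that (4) holds for $u\le u_0$ and every $A'\ge2$. For $u\ge u_0$, use $\psi(v)\ge\log v$ and take $A'=e^A/u_0$. □

Šidák's inequality says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Together with (3), it gives, for every finite $W\subset\lambda B_H$,

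$$\mathbb P\big(|\langle\xi,w\rangle|\le2\lambda\text{ for all }w\in W\big)\ge\exp\Big(-\sum_{w\in W}g(|w|/\lambda)\Big).\tag{5}$$

**Lemma 2.2.** *Let $S\subset\rho B_H$ be finite. Suppose that for each integer $l\ge0$ it has a $2^{-l}\rho$-net $S_l\subset S$ with at most $L8^l$ points. Then there is a finite set $W\subset\rho B_H\cap\operatorname{span}S$ such that $S\subset6\operatorname{aco}W$ and*

$$\sum_{w\in W}g(|w|/\lambda)\le CL\,g(\rho/\lambda)\qquad\text{for all }\lambda\ge\rho.$$

*Proof.* Choose $l_0$ with $S_{l_0}=S$. For $1\le l\le l_0$ and $x\in S_l$, choose $\pi_lx\in S_{l-1}$ within distance $2^{1-l}\rho$ of $x$. Let $W$ consist of $S_0$ and the vectors $2^{l/2-1}(x-\pi_lx)$. Since $1+\sum_{l\ge1}2^{1-l/2}<6$, telescoping gives $S\subset6\operatorname{aco}W$.

Level $l$ contributes at most $L8^l$ vectors, each of norm at most $2^{-l/2}\rho$. The sum is therefore at most

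$$L\sum_{l\ge0}8^le^{-2^l\lambda^2/\rho^2}\le L\,g(\rho/\lambda)\sum_{l\ge0}8^le^{1-2^l}.\qquad\square$$

The next theorem splits a totally positive family into two parts. The first is comparable in volume to $n$ of the vectors, and the second is controlled by $\sigma_{n+1},\sigma_{n+2},\dots$.

**Theorem 2.3.** Let $(x_t)_{t\in T}$ be a finite totally positive family, and let $n\ge0$ satisfy $V_n>0$. Choose $J$ with $\#J=n$ and $\det\Gamma_J=V_n^2$. Let $P$ be the orthogonal projection onto $E=\operatorname{span}\{x_j:j\in J\}$, and put $z_t=x_t-Px_t$.

(a) If $n\ge1$, the set $Q=\{u\in E:|\langle u,x_t\rangle|\le1\text{ for all }t\in T\}$ has $n$-dimensional volume at least $c^n/V_n$.

(b) There is a finite set $W\subset E^\perp\cap\sigma_{n+1}B_H$ such that $z_t\in24\operatorname{aco}W$ for all $t$, and

$$\sum_{w\in W,\ |w|>\varepsilon}g(|w|/\lambda)\le C\sum_{k>n,\ \sigma_k>\varepsilon}g(\sigma_k/\lambda)$$

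for all $\varepsilon\ge0$ and all positive $\lambda\ge\sigma_{n+1}$.

*Proof.* (a) Put $y_t=Px_t$ and $M=\max|\det(y_{t_1},\dots,y_{t_n})|$. Projection does not increase volume, so $M\le V_n$. It is enough to show that $M\operatorname{vol}Q\ge c^n$.

If $u=\sum_{j\in J}a_jx_j$, then $\langle u,y_t\rangle=\sum_j\Gamma(t,j)a_j$. A matrix with non-negative minors does not increase the number of sign changes of a vector, zeros being discarded (Schoenberg's theorem; see Karlin (1968), Chapter 5). Hence, for every $u\in E$, the sequence $t\mapsto\langle u,y_t\rangle$ has at most $n-1$ sign changes.

The set $Q$ is the polar of $\operatorname{aco}\{y_t\}$ in $E$. Applying an invertible linear map to the $y_t$ preserves both the bound on sign changes and the product $M\operatorname{vol}Q$. By John's theorem, we may therefore assume that

$$|y_t|\le1,\qquad\sum_tp_t\,y_t\otimes y_t=\mathrm{Id}_E,\qquad p_t\ge0,\qquad\sum_tp_t=n.$$

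The Cauchy–Binet formula then gives $1\le M^2n^n/n!$, so $M\ge e^{-n/2}$.

List the unit vectors $y_t/|y_t|$, for $y_t\ne0$, in the order of $t$. A standard Gaussian functional has opposite signs on two unit vectors with probability equal to their angle divided by $\pi$. Taking the expected number of sign changes, we see that the angles between consecutive vectors add up to at most $\pi(n-1)$. These vectors thus have a $2^{-l}$-net with at most $1+\pi(n-1)2^l$ points.

Apply Lemma 2.2 with $\rho=\lambda=1$ and $L=4n$, and then apply (5). This shows that $12Q$ has Gaussian measure at least $e^{-Cn}$. The Gaussian density is at most 1, so $\operatorname{vol}Q\ge c^n$, and (a) follows.

(b) Let $T'=\{t:z_t\ne0\}$, which we may assume is not empty. For $t\in T'$ we have $|z_t|^2=\det\Gamma_{J\cup\{t\}}/V_n^2$, so $|z_t|\le\sigma_{n+1}$. Define

$$e_t=(-1)^{\#\{j\in J:\,j>t\}}\frac{z_t}{|z_t|},\qquad R(s,t)=\langle e_s,e_t\rangle.$$

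By Schur's determinant formula, a minor of $(\langle z_s,z_t\rangle)$ equals $V_n^{-2}$ times the determinant obtained from the corresponding submatrix of $\Gamma$ by placing the rows and columns of $J$ in front. The signs in the definition of $e_t$ are those needed to put these rows and columns in increasing order. Thus $R$ is totally positive on $T'$. Its entries, and its minors with rows $s,t$ and columns $t,u$, give

$$0\le R(s,u)\le R(s,t)R(t,u)\qquad(s\le t\le u).\tag{6}$$

In particular, $R(s,u)$ does not increase when the interval $[s,u]$ is enlarged.

Let $a_1=\min T'$. Let $a_{i+1}$ be the first $t>a_i$ in $T'$ with $R(a_i,t)<1/4$, or $\infty$ if there is none. This divides $T'$ into blocks $T_i=T'\cap[a_i,a_{i+1})$. Choose $b_i\in T_i$ at which $|z_t|$ is largest, and put $\rho_i=|z_{b_i}|$.

We first treat a single block. If $t_0<\dots<t_p$ lie in $T_i$, then (6) gives $\prod_jR(t_{j-1},t_j)\ge R(a_i,t_p)\ge1/4$. Hence

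$$\sum_j|e_{t_j}-e_{t_{j-1}}|^2=2\sum_j\big(1-R(t_{j-1},t_j)\big)\le2\log4<3.$$

So at most $1+3\delta^{-2}$ of the vectors $e_t$, $t\in T_i$, can be at mutual distances greater than $\delta$.

Split the range $(0,\rho_i]$ of $|z_t|$ into $2^{l+1}$ equal intervals. Suppose that two of the vectors $|z_t|e_t$ have norms in the same interval and are more than $2^{-l}\rho_i$ apart. Then their directions are more than $2^{-l-1}$ apart. Consequently $S_i=\{|z_t|e_t:t\in T_i\}$ has a $2^{-l}\rho_i$-net with at most $2^{l+1}(1+12\cdot4^l)\le26\cdot8^l$ points.

Apply Lemma 2.2 to each set $\frac14S_i$, with $\rho=\rho_i/4$, and let $W$ be the union of the resulting sets. Then $W\subset E^\perp\cap\sigma_{n+1}B_H$, every $z_t$ lies in $24\operatorname{aco}W$, and

$$\sum_{|w|>\varepsilon}g(|w|/\lambda)\le C\sum_{i:\,\rho_i>4\varepsilon}g\Big(\frac{\rho_i}{2\lambda}\Big).\tag{7}$$

We now compare different blocks. For $j\ge i+2$, (6) gives

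$$R(b_i,b_j)\le R(a_{i+1},a_j)\le4^{-(j-i-1)}.$$

Restrict the matrix $(R(b_i,b_j))$ to any $k$ indices of the same parity. Its off-diagonal row sums are at most $2(4^{-1}+4^{-3}+\cdots)=8/15$, so its eigenvalues exceed $1/4$. Adding the corresponding points $b_i$ to $J$, we find that

$$\prod_i\frac{\rho_i}{2}\le\frac{V_{n+k}}{V_n}=\sigma_{n+1}\cdots\sigma_{n+k},$$

where the product runs over those $k$ indices.

Let $F(u)=\big(g(u/\lambda)-g(\varepsilon/\lambda)\big)_+$ for $0\le u\le\lambda$. Weyl's inequality, applied once for each parity, gives

$$\sum_iF(\rho_i/2)\le2\sum_{k>n}F(\sigma_k)\le2\sum_{k>n,\ \sigma_k>\varepsilon}g(\sigma_k/\lambda).$$

If $2\varepsilon<u\le\lambda$, then $g(\varepsilon/\lambda)\le g(u/\lambda)^4\le g(u/\lambda)/2$, so $g(u/\lambda)\le2F(u)$. Together with (7), this proves (b). □

## 3 Proof of the Main Results

We may assume that $\sigma_1>0$. For $\varepsilon\ge0$ and $\lambda>0$, put

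$$n=\#\{k:\sigma_k>\max(\varepsilon,\lambda)\},\qquad\Phi=\log\frac{V_n}{\lambda^n}=\sum_{\sigma_k>\varepsilon}\log_+\frac{\sigma_k}{\lambda},\qquad D=\sum_{\sigma_k>\varepsilon}g(\sigma_k/\lambda).$$

Note that $n\le eD$. When $\varepsilon>0$, we also write $s=\lambda^2/\varepsilon^2$.

Take $J,E,P,Q,z_t,W$ from Theorem 2.3 for this $n$. If $n=0$, the arguments below that concern $E$ are omitted. Let $W'=\{w\in W:|w|>\varepsilon\}$. If $\lambda\ge\varepsilon$, then $\lambda\ge\sigma_{n+1}$. If $\lambda<\varepsilon$, then $W'$ is empty. In both cases,

$$(\mathrm{Id}-P)\mathcal K\subset24\operatorname{aco}W'+24\varepsilon B_H,\qquad W'\subset\lambda B_H,\qquad\sum_{w\in W'}g(|w|/\lambda)\le CD.\tag{8}$$

We need two more elementary facts. First, if a set $I$ of size $k$ attains $V_k>0$, Cramer's rule gives

$$\operatorname{tr}\Gamma_I^{-1}\le k\,V_{k-1}^2/V_k^2=k/\sigma_k^2.\tag{9}$$

In particular, $\lambda^2\operatorname{tr}\Gamma_J^{-1}\le n$.

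Second, if $K_1\subset K_2$ are symmetric convex bodies in $\mathbb R^n$, then $K_2$ is covered by at most $3^n\operatorname{vol}K_2/\operatorname{vol}K_1$ translates of $K_1$. The volume $\omega_n$ of the Euclidean unit ball satisfies $(2/\sqrt n)^n\le\omega_n\le(5/\sqrt n)^n$.

**Step 1: the lower bound in (1).** Take $\varepsilon=0$ in the notation above. The parallelepiped $Q_J=\{u\in E:|\langle u,x_j\rangle|\le1,\ j\in J\}$ contains $Q$ and has volume $2^n/V_n$. By Theorem 2.3(a), it is covered by $C^n$ translates of $Q$. A translate of a symmetric convex set has no larger Gaussian measure than the set itself (Anderson's inequality). Hence

$$\mathbb P(P\xi\in\lambda Q)\ge C^{-n}\,\mathbb P\Big(\max_{j\in J}|X(j)|\le\lambda\Big).$$

Integrate the density of $(X(j))_{j\in J}$ over $[-\lambda,\lambda]^n$. By Jensen's inequality and (9), the last probability is at least

$$\frac{(2\lambda)^n}{(2\pi)^{n/2}V_n}\exp\Big(-\frac{\lambda^2}{6}\operatorname{tr}\Gamma_J^{-1}\Big)\ge c^ne^{-\Phi}.$$

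By (5) and (8), the event $\max_t|\langle\xi,z_t\rangle|\le48\lambda$ has probability at least $e^{-CD}$. This event is independent of $P\xi$. Using $n\le eD$ and (4), we obtain

$$-\log\mathbb P\Big(\max_t|X(t)|\le49\lambda\Big)\le\Phi+CD\le\sum_k\psi(C\sigma_k/\lambda).$$

Since $\lambda$ is arbitrary, this is the lower bound in (1).

**Step 2: the upper bound in (2).** Let $\varepsilon,\lambda>0$. The body $P\mathcal K$ is the polar of $Q$ in $E$. Santaló's inequality and Theorem 2.3(a) give

$$\operatorname{vol}(P\mathcal K)\le\omega_n^2/\operatorname{vol}Q\le(C/n)^nV_n.$$

The ellipsoid $\mathcal E=\{\sum_{j\in J}a_jx_j:\sum a_j^2\le1/n\}$ lies in $P\mathcal K$ and has volume at least $(2/n)^nV_n$. So $C^n$ translates of $\mathcal E$ cover $P\mathcal K$.

The squared semi-axes $\alpha_i^2$ of $\mathcal E$ are the eigenvalues of $\Gamma_J/n$. Its $\varepsilon$-neighborhood in $E$ lies in the ellipsoid with semi-axes $(2\alpha_i^2+2\varepsilon^2)^{1/2}$. Comparing volumes, we get

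$$N(\varepsilon,\mathcal E)^2\le C^n\det\Big(\mathrm{Id}+\frac{\Gamma_J}{n\varepsilon^2}\Big)\le C^n\Big(1+\frac sn\Big)^n\det\Big(\mathrm{Id}+\frac{\Gamma_J}{\lambda^2}\Big).$$

The last determinant equals $e^{2\Phi}\det(\mathrm{Id}+\lambda^2\Gamma_J^{-1})$. By (9) and the arithmetic-geometric mean inequality, it is at most $2^ne^{2\Phi}$. Thus

$$\log N(\varepsilon,P\mathcal K)\le\Phi+s+Cn.$$

Next, let $x=\sum_{w\in W'}a_ww$ with $\sum|a_w|\le1$. Put $q_w=\varepsilon^2/|w|^2$. Round each $a_w$ at random, independently and without bias, to one of the two nearest multiples of $q_w$, and call the result $a'_w$. Then

$$\mathbb E\sum|a'_w|\le1,\qquad\mathbb E\Big|x-\sum a'_ww\Big|^2\le\sum q_w|a_w||w|^2\le\varepsilon^2.$$

By Markov's inequality, some outcome has $\sum|a'_w|\le3$ and lies within $2\varepsilon$ of $x$. The number of integer vectors $(j_w)$ with $\sum q_w|j_w|\le3$ is at most

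$$e^{3s}\prod_{w\in W'}\sum_{j\in\mathbb Z}e^{-sq_w|j|}\le\exp\Big(3s+4\sum_{w\in W'}g(|w|/\lambda)\Big),$$

because $sq_w=\lambda^2/|w|^2\ge1$. This bounds $N(2\varepsilon,\operatorname{aco}W')$.

Combining the two coverings with (8), we find an absolute constant $C_1\ge1$ such that

$$\log N(73\varepsilon,\mathcal K)\le\Phi+C_1(s+D).\tag{10}$$

By (4) with $A=C_1$, the right side is at most $C_1\lambda^2/\varepsilon^2+\sum_{\sigma_k>\varepsilon}\psi(A'\sigma_k/\lambda)$. The infimum of this expression over $\lambda$ is at most $h\big(\varepsilon/(A'\sqrt{C_1})\big)$. This proves the upper bound in (2).

The two reverse estimates rest on the following lemma.

**Lemma 3.1.** *Suppose that $D>0$ and $D\ge8n$. Then there are an index $k$ with $\sigma_k>\varepsilon$ and a set $S\subset T$ such that*

$$\#S\cdot\sqrt{g(\sigma_k/\lambda)}\ge\frac D{64},\qquad\Big|\sum_{t\in S}a_tz_t\Big|\ge\frac{\sigma_k}6\Big(\sum_{t\in S}a_t^2\Big)^{1/2}\quad\text{for all real }a_t.$$

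*Proof.* Among the indices with $\sigma_k>\varepsilon$, choose $k$ to maximize $k\sqrt{g(\sigma_k/\lambda)}$, and call the maximum $M$. Then $D\le\sum_{j\ge1}\min(1,M^2/j^2)\le2M$. In particular, $k\ge M\ge4n$.

Let $I$ attain $V_k$. By (9), at least $k/2$ eigenvalues of $\Gamma_I$ are at least $\sigma_k^2/2$. The Gram matrix of $(z_t)_{t\in I}$ differs from $\Gamma_I$ by a matrix of rank at most $n\le k/4$. It therefore has $p\ge k/4$ such eigenvalues. If $\Pi$ is the corresponding spectral projection in $\mathbb R^I$, then

$$\Big|\sum_{t\in I}a_tz_t\Big|^2\ge\frac{\sigma_k^2}2|\Pi a|^2.$$

We apply the Bourgain–Tzafriri restricted invertibility theorem, in the form due to Spielman and Srivastava (2012), with parameter $1/2$. For an orthogonal projection $\Pi$ of rank $p$ in $\mathbb R^k$, it gives a set $S$ of at least $\lfloor p/4\rfloor$ coordinates such that $|\Pi a|^2\ge p|a|^2/(4k)$ for all $a$ supported on $S$. If $p<4$, we take instead a single coordinate $t$ with $\Pi_{tt}\ge p/k$. In either case $\#S\ge p/8\ge k/32$ and $|\Pi a|^2\ge|a|^2/16$ on $S$. Both assertions follow. □

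**Step 3: the upper bound in (1).** Again take $\varepsilon=0$. For $0<\theta<1$, bounding the Gaussian density by its maximum gives

$$\mathbb P\Big(\max_{j\in J}|X(j)|\le\theta\lambda\Big)\le\theta^ne^{-\Phi}.$$

If $D<8n$ and $\theta\le e^{-8}$, this is at most $e^{-\Phi-D}$.

If $D\ge8n$, take $k$ and $S$ from Lemma 3.1. For $t\in S$, the conditional standard deviation of $X(t)$, given the values of $X$ on $J$ and at the earlier points of $S$, is at least $\sigma_k/6$. Successive conditioning gives

$$-\log\mathbb P\Big(\max_t|X(t)|\le\theta\lambda\Big)\ge\Phi+\#S\cdot\psi\Big(\frac{\sigma_k}{6\theta\lambda}\Big).$$

By (4) with $A=64$, the last term is at least $D$ when $\theta$ is a small enough absolute constant. In both cases, (3) yields

$$-\log\mathbb P\Big(\max_t|X(t)|\le\theta\lambda\Big)\ge\Phi+D\ge\sum_k\psi\Big(\frac{\sigma_k}{2\lambda}\Big).$$

This is the upper bound in (1).

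**Step 4: the lower bound in (2).** Let $0<\varepsilon<\sigma_1$. At $\lambda=\varepsilon$ we have $s=1\le eD$. As $\lambda$ grows, $s$ increases to infinity and $D$ decreases continuously. We may therefore choose $\lambda\ge\varepsilon$ so that

$$s=eD.\tag{11}$$

Then $s\ge\max(1,n)$. We claim that for each $A\ge1$ there is $\theta>0$, depending only on $A$, such that

$$\mathcal M\text{ contains at least }e^{\Phi+As}\text{ points at mutual distances at least }\theta\varepsilon.\tag{12}$$

Let $U_\delta$ be a maximal $\delta\varepsilon$-separated subset of the simplex with vertices 0 and $x_j$, $j\in J$. The simplex has volume $V_n/n!$, and $\varepsilon\sqrt n\le\lambda$. Hence

$$\#U_\delta\ge\frac{V_n}{n!\,\omega_n(\delta\varepsilon)^n}\ge(5\delta)^{-n}e^{\Phi}.$$

If $D<8n$, then $s<22n$, and (12) follows on taking $5\delta=e^{-22A}$.

Suppose now that $D\ge8n$. Take $k$ and $S$ from Lemma 3.1, and put $p=\#S$ and $u=\sigma_k/\varepsilon>1$. By (11),

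$$p\ge\frac s{200}\exp\Big(\frac s{2u^2}\Big).\tag{13}$$

Fix an integer $L\ge8$, and put $l=\min(p,\lceil Lu^2\rceil)$ and $b=\lfloor p/l\rfloor$. Choose $l$ disjoint groups of $b$ points in $S$. In each group, select one point $t$ and give it a coefficient $a_t\in\{j/(Ll):1\le j\le L\}$. Set all other coefficients equal to 0. Then $v=\sum a_tx_t$ lies in $\mathcal M$.

These choices are the words of length $l$ in an alphabet of $bL$ letters. At most $2^l(bL)^{l/2}$ words differ from a given word in fewer than $l/2$ places. So there are at least $(bL/4)^{l/2}$ words of which any two differ in at least $l/2$ places. Let $Z$ be the corresponding set of vectors $v$.

The coefficient vectors of two elements of $Z$ are at distance at least $1/(L\sqrt{2l})$, and $l\le2Lu^2$. By Lemma 3.1, distinct $v,v'\in Z$ satisfy

$$|(\mathrm{Id}-P)(v-v')|\ge\frac{\varepsilon}{12L^{3/2}}.$$

If $l\ge s/200$, then $\log\#Z\ge(s/400)\log(L/4)$. If $l<s/200$, then $l<p$, and so $l\ge Lu^2$. In that case (13) gives $bL/4\ge p/l\ge\exp(s/(2u^2))$, and hence $\log\#Z\ge Ls/4$. Thus $\#Z\ge e^{As}$ for some $L$ depending only on $A$.

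The points $(y+v)/2$, with $y\in U_{1/5}$ and $v\in Z$, lie in $\mathcal M$. Two such points with different $v$ are separated by their projections on $E^\perp$. Two with the same $v$ are separated because the points $y$ are. This proves (12).

Take $A=2$, and use $2\lambda$ as the parameter in the definition of $h(2\varepsilon)$. By (3), (11) and (12),

$$h(2\varepsilon)\le s+\Phi+D\le\Phi+2s\le\log N(\theta\varepsilon/3,\mathcal M).$$

For $\varepsilon\ge\sigma_1$ we have $h(2\varepsilon)=0$. This completes the proof of Theorem 1.2 for finite $T$.

**Step 5: Theorem 1.3.** For the upper bounds, let $\hat f$ be the point nearest to $Y$ in a closed convex set $\mathcal C$. We take $\mathcal C=E+24\operatorname{aco}W'$ if $\varepsilon>0$, and $\mathcal C=\mathcal M$ if $\varepsilon=0$. In the second case $\hat f$ is the maximum likelihood estimator.

By (8), there is $f_0\in\mathcal C$ with $|f-f_0|\le24\varepsilon$, and $v=\hat f-f_0$ satisfies $(\mathrm{Id}-P)v\in48\operatorname{aco}W'$. Put $G=\{u:|\langle u,w\rangle|\le2\lambda\text{ for all }w\in W'\}$. The nearest point property gives

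$$|v|^2\le\langle Y-f_0,v\rangle\le\big(24\varepsilon+\tau|P\xi|+\tau\operatorname{dist}(\xi,G)\big)|v|+96\tau\lambda.$$

The transportation inequality of Talagrand (1996), applied to the law of $\xi$ conditioned on $G$, gives $\mathbb E\operatorname{dist}(\xi,G)^2\le-2\log\mathbb P(\xi\in G)$. By (5) and (8), this is at most $CD$. Also $\mathbb E|P\xi|^2=n\le eD$. Hence

$$\mathbb E|\hat f-f|^2\le C(\varepsilon^2+\tau\lambda+\tau^2D).\tag{14}$$

This bounds the minimax risk by $Cr(\tau)$.

For the maximum likelihood estimator, fix $\varepsilon,\lambda>0$ and apply (14) to the pair $(0,\lambda')$, where $\lambda'=\max\big(\lambda,\varepsilon\sqrt{\log(d+1)}\big)$. There are at most $d$ indices with $0<\sigma_k\le\varepsilon$, and together they contribute at most 1 to the sum. Moreover, $\tau\lambda'\le\tau\lambda+\varepsilon^2+\tau^2\log(d+1)$. The stated bound follows.

For the lower bound, let $s(\varepsilon)\ge1$ be the value of $s$ in (11). Let $\varepsilon$ be the first of the numbers $\sigma_1/2,\sigma_1/4,\dots$ for which $\varepsilon^2\le\tau^2s(\varepsilon)$. Then $r(\tau)\le12\varepsilon^2$. Indeed, if $\varepsilon=\sigma_1/2$, this follows from $r(\tau)\le\sigma_1^2$. Otherwise, evaluate the expression defining $r(\tau)$ at $2\varepsilon$ and at the value of $\lambda$ that (11) assigns to $2\varepsilon$. Each of its three terms is then at most $4\varepsilon^2$.

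By (10) and (12), some ball of radius $73\varepsilon$ contains at least $e^{(A-2C_1)s}$ points of $\mathcal M$ at mutual distances at least $\theta\varepsilon$. The Kullback–Leibler divergences between the corresponding laws of $Y$ are at most $C\varepsilon^2/\tau^2\le Cs$. Take $A$ to be a large absolute constant. By Fano's inequality, every test among these points has maximal error probability at least $1/2$. The minimax risk is therefore at least $\theta^2\varepsilon^2/8\ge c\,r(\tau)$.

**Step 6: infinite $T$.** Choose finite sets $T_1\subset T_2\subset\cdots$ whose vectors are dense in $\{x_t\}$, and mark the associated quantities with the index $j$. Then $V_k^{(j)}\uparrow V_k$, so $\sigma_k^{(j)}\to\sigma_k$ for each $k$. Weyl's inequality and Fatou's lemma give

$$\sum_k\psi(\sigma_k^{(j)}/\lambda)\to\sum_k\psi(\sigma_k/\lambda).$$

So (1) passes to the limit.

For (2), note that $N(\varepsilon,\mathcal M_j)\le N(\varepsilon,\mathcal M)$. Approximating finite separated sets also gives $N(3\varepsilon,\mathcal K)\le\lim_jN(\varepsilon,\mathcal K_j)$. If only finitely many $\sigma_k$ exceed $\varepsilon$, then $h_j(2\varepsilon)\le h(\varepsilon)\le h_j(\varepsilon/2)$ for large $j$, by Lemma 1.1 and the convergence of each $\sigma_k^{(j)}$. If infinitely many do, then $h(\varepsilon)=\infty=\lim_jh_j(\varepsilon/2)$. Thus (2) holds with a larger constant.

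Finally, if $\dim H<\infty$, then $\mathcal M_j\to\mathcal M$ in the Hausdorff distance. Estimators may be taken with values in $\sigma_1B_H$, so their risks are equicontinuous in $f$. The nearest point maps also converge. Since $\sigma_k/2\le\sigma_k^{(j)}\le2\sigma_k$ for all $k$ when $j$ is large, Theorem 1.3 passes to the limit as well. □

## 4 Some Remarks

To apply (1), it is enough to know $V_k$ up to an exponential factor. Suppose that $a_1\ge a_2\ge\cdots\ge0$ and

$$A^{-k}a_1\cdots a_k\le V_k\le A^ka_1\cdots a_k\qquad\text{for all }k.$$

By Weyl's inequality, (1) then holds with $a_k$ in place of $\sigma_k$ and $CA$ in place of $C$.

Power rates are particularly simple. If $V_k^{1/k}\asymp k^{-\alpha}$ with $\alpha>0$, then $\sigma_k\asymp k^{-\alpha}$, because $V_{2k}/V_k\le\sigma_k^k\le V_k$. Theorem 1.2 gives, as $\varepsilon\to0$,

$$-\log\mathbb P\Big(\sup_t|X(t)|\le\varepsilon\Big)\asymp\varepsilon^{-1/\alpha},\qquad\log N(\varepsilon,\mathcal M)\asymp\varepsilon^{-2/(2\alpha+1)}.\tag{15}$$

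As a first example, let $B$ be a Brownian motion, let $m\ge0$ be an integer, and put $B_m(t)=\int_0^t(t-x)^m\,dB(x)$. The next result needs no regularity or summability of the weight. In particular, the weight may be the indicator of any bounded set.

**Corollary 4.1.** Let $\rho\ge0$ be a function on $(0,\infty)$ such that $\rho(t)t^{m+1/2}$ is bounded. With $t_i=0$ for $i\le0$, put $U_0=1$ and

$$U_k=\sup_{0<t_1<\dots<t_k}\ \prod_{i=1}^k\Big[\rho(t_i)\,(t_i-t_{i-m-1})^{1/2}\prod_{j=1}^m(t_i-t_{i-j})\Big].$$

Write the least log-concave majorant of $(U_k)$ as $(a_1\cdots a_k)$, with $a_k$ non-increasing. Then (1) holds for $X=\rho B_m$, with $a_k$ in place of $\sigma_k$ and with a constant depending only on $m$.

*Proof.* The family $x_t=\rho(t)(t-\cdot)_+^m$ in $L^2(0,\infty)$ is totally positive. For $x>0$, let $M_i(x)$ be the divided difference of $t\mapsto(t-x)_+^m$ at $t_{i-m-1},\dots,t_i$. It is a linear combination of the functions $(t_j-x)_+^m$, $1\le j\le i$, and the coefficient of the last one is $\prod_{j=1}^{m+1}(t_i-t_{i-j})^{-1}$.

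The normalized B-splines $(t_i-t_{i-m-1})^{1/2}M_i$ have a Gram matrix whose eigenvalues lie between two positive constants depending only on $m$ (de Boor (1976)). Taking determinants gives $A_m^{-k}U_k\le V_k\le A_m^kU_k$. Since $(V_k)$ is log-concave, the same bounds hold with $U_k$ replaced by its majorant. □

The case treated by Gao (2008) is $\rho(t)=t^{-m}1_{(0,1]}(t)$. Equally spaced points give $U_k^{1/k}\ge k^{-m-1/2}$. For the reverse bound, write $t_i=u_i^{2m+1}$ and use

$$t_i-t_{i-j}\le(2m+1)u_i^{2m}(u_i-u_{i-j}).$$

The powers of $u_i$ cancel the weight, and $\prod_i(u_i-u_{i-j})\le(j/k)^k$. Thus (15) holds with $\alpha=m+1/2$. This recovers both the entropy order $\varepsilon^{-1/(m+1)}$ and the small ball order $\varepsilon^{-2/(2m+1)}$, without assuming either.

For very smooth kernels, the absence of a constant in front of the logarithm gives more than the leading term. Let $X$ have covariance $e^{-(s-t)^2/2}$ on $[-1,1]$, and put $\Delta=\prod_{i<j}(t_j-t_i)$. The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber (1980)) states that

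$$\det(e^{t_it_j})=\frac{\Delta^2}{\prod_{j<k}j!}\int_{U(k)}e^{\operatorname{tr}(\Lambda U\Lambda U^*)}\,dU,\qquad\Lambda=\operatorname{diag}(t_1,\dots,t_k),$$

where $dU$ is normalized Haar measure. The integral lies between $e^{-k}$ and $e^k$.

Writing the Vandermonde determinant in the Chebyshev basis gives $\max|\Delta|=2^{-k^2/2}k^{k/2}e^{O(k)}$. Here the upper bound is Hadamard's inequality, and the lower bound comes from averaging $\Delta^2$ over the arcsine law. Hence $V_k=e^{O(k)}a_1\cdots a_k$ with $a_j=j2^{-j}/\sqrt{j!}$. These numbers decrease at least geometrically, so (1) gives

$$-\log\mathbb P\Big(\sup_{|t|\le1}|X(t)|\le\varepsilon\Big)=\sum_{j\ge1}\log_+\frac{j\,2^{-j}}{\varepsilon\sqrt{j!}}+O\Big(\frac{|\log\varepsilon|}{\log|\log\varepsilon|}\Big)\qquad(\varepsilon\to0).$$

The sum has order $|\log\varepsilon|^2/\log|\log\varepsilon|$, which is the order found by Aurzada et al. (2009).

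If only probability mixtures are allowed, $\mathcal M$ is replaced by the closed convex hull $\mathcal M'$ of the $x_t$. Discretizing the total mass gives

$$\frac{N(2\varepsilon,\mathcal M)}{1+\sigma_1/\varepsilon}\le N(\varepsilon,\mathcal M')\le N(\varepsilon,\mathcal M).$$

So (2) holds for $\mathcal M'$ up to an additive term $\log(1+\sigma_1/\varepsilon)$.

Total positivity cannot simply be dropped. The unit sphere of $\mathbb R^d$ and an orthonormal basis of $\mathbb R^d$ have the same numbers $V_k$, but the suprema of the two Gaussian processes have orders $\sqrt d$ and $\sqrt{\log d}$. Our proof also depends on orthogonal projection, and we make no claim about $L^p$ entropy for $p\ne2$ or about bracketing entropy.
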